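# Estimating Function Based Learning without Entropy Conditions on Convex Models with Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent and identically distributed observations, and a parameter defined as a root of the population mean of a bounded estimating function with values in a separable Hilbert space. Van der Laan and Rubin (2005) measure an estimator by the norm of this population mean, and bound its risk by a trade-off between the approximation error and the entropy of an epsilon-net. We study how far this bound can be improved when the model is convex and its densities, relative to a known probability measure, are at most $B$. In that case no entropy condition is needed. We construct a randomized estimator with risk $O\big(\log n\,\sqrt{\log(1+B)/n}\big)$, whatever the size of the parameter space, and without continuity or monotonicity in the parameter. For fixed $B\ge2$ this is optimal in the worst case, up to the factor $\log n$. Two examples show that neither convexity nor the density bound can be dropped. For real valued estimating functions, the worst-case minimax risk tends to zero exactly when $\log\log(1+B)=o(n)$. The results concern sample size only, and our estimator is not computationally efficient.

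## 1. Introduction

Many parameters are specified by an equation $P_0D(\cdot\mid\psi)=0$, where $P_0$ is the distribution of an observation and $D$ is a known estimating function with finitely or countably many components. Van der Laan and Rubin [17] proposed to learn such parameters by treating $\|P_0D(\cdot\mid\psi)\|$ as a risk. Their estimator minimizes the empirical version of this risk over an epsilon-net, and the net is chosen by cross-validation.

Their Theorem 14 charges a net of $N(\epsilon)$ points its approximation error plus an entropy term, which should be read as $\sqrt{\log N(\epsilon)/n}$. (The square root is missing in the printed theorem. It is present in the lemma on which that theorem rests, and Section 5.1 below shows that it is needed.) If the approximation error is of order $\epsilon$ and $\log N(\epsilon)$ is of order $\epsilon^{-\alpha}$, the resulting rate is $n^{-1/(2+\alpha)}$. In [17] this trade-off is interpreted as a minimax rate for the norm of the estimating function.

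We show that on a large class of models the entropy term can be removed altogether. Suppose that the model is convex with densities at most $B$, that the Euclidean norm of $D$ is at most $M$, and that the equation has a root under each distribution in the model. Then there is an estimator with

$$E\|P_0D(\cdot\mid\hat\psi)\|\le CM\log n\,\sqrt{\frac{\log(1+B)}{n}},\tag{1}$$

where $C$ is universal. Nothing is assumed about the map $\psi\mapsto D(O\mid\psi)$. For linear estimating functions $\phi(O)-\psi$, a root-$n$ rate follows by taking sample means. The content of (1) is that nearly the same rate holds for every nonlinear equation, including those for which all minimizers of the empirical criterion are inconsistent.

The classical theory of estimating equations controls the empirical equation uniformly in $\psi$, through Glivenko–Cantelli or Donsker conditions [19]. Cross-fitting [7, 22] removes such conditions from the nuisance estimator, but retains regularity in the parameter for which the equation is solved. For non-monotone equations on a grid of $K$ points, [1] shows that the order $\sqrt{\log K/n}$ is sharp for a standard calibration rule. Sequential root finding, as in [20], exploits the ordering of a scalar parameter.

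More is known when $D$ is the gradient of a smooth loss. Uniform convergence then gives rates that depend on the dimension [15]. Variance reduction gives the dimension-free rate $n^{-1/3}$ [10], which is optimal among stochastic gradient methods [2]. Nearly root-$n$ rates are available for convex losses [12]. These results do not need a density bound.

The closest earlier work is in adaptive data analysis. On a finite sample space $\mathcal O$, private multiplicative weights [13] estimates the means of $k$ adaptively chosen bounded functions to accuracy $\epsilon$ from about $\sqrt{\log|\mathcal O|}\,\log k/\epsilon^3$ observations [4, 9]. One can use it to update a working distribution until its root solves the population equation. For finitely many equations this gives the rate $n^{-1/3}$, up to logarithms, without an entropy condition. The exponent of $\epsilon$ is optimal for mechanisms that are accurate on both the sample and the population [14]. We obtain the rate $n^{-1/2}$, up to logarithms, by using the fact that the rule generating the next function is known. The estimator can therefore examine all future sequences of updates before choosing one.

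Several ingredients are borrowed. Tilting a working density along an estimating function is the basic step of targeted maximum likelihood [18] and of [13]. We analyze Gibbs distributions as in [6, 21], obtain curvature from convex combinations as in [3], and use fresh data in successive rounds as in [11]. The new step is Lemma 2. It shows that one round halves, up to a small additive term, a measure of the likelihood gain still available along all sequences of updates.

Section 2 gives the assumptions and the estimator. Section 3 proves a general finite sample inequality, and Section 4 derives (1) from it and gives examples. Section 5 contains the lower bounds and a sharper result for real valued estimating functions. Section 6 summarizes the results and states what remains open. Two standard lemmas are in the appendix.

## 2. Estimating function based learning on a convex model.

Let $O_1,\dots,O_n$, $n\ge2$, be i.i.d. with distribution $P_0\in\mathcal M$ on a measurable space $\mathcal O$. We write $Pf=\int f\,dP$ and $\mathrm{KL}$ for the Kullback–Leibler divergence. The letters $c,C$ denote positive universal constants. Estimators may be randomized, and expectations include this randomization. We use two assumptions.

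**(A1)** The model $\mathcal M$ is convex, and each of its members has a density at most $B$ with respect to a known probability measure $\mu$.

**(A2)** For each $\psi$ in an arbitrary set $\mathbf\Psi$, the function $D(\cdot\mid\psi):\mathcal O\to\ell_2$ is measurable and satisfies $\|D(o\mid\psi)\|\le M$ for all $o$.

A nuisance parameter can be included in $\psi$, as in Corollary 4.

### Benchmark.

We compare the risk of an estimator with

$$\delta=\sup_{P\in\mathcal M}\ \inf_{\psi\in\mathbf\Psi}\|PD(\cdot\mid\psi)\|.$$

If $D$ is an unbiased estimating function for a parameter defined on $\mathcal M$, then $\delta=0$. If $\mathbf\Psi$ is a net, then $\delta$ is its largest approximation error over the model.

The inner infimum is continuous in $P$ for the total variation distance. Passing to the closure of $\mathcal M$ therefore preserves (A1) and $\delta$, and we take $\mathcal M$ to be closed in the construction.

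### 2.1. *Paths of updates.*

It is convenient to work with densities bounded away from zero. Let

$$\mathcal Q=\{(1+p)/2:\ p\text{ is the density of a member of }\mathcal M\},\qquad L=\log(1+B).$$

For each $q\in\mathcal Q$ fix a version with values in $[1/2,(1+B)/2]$. Then $|\log(q/q')|\le L$ for all $q,q'\in\mathcal Q$. Write $Q$ for the distribution with density $q$, and put $P_q=2Q-\mu\in\mathcal M$.

Replace each observation, independently with probability $1/2$, by a draw from $\mu$. The modified sample is i.i.d. from $\bar P=(P_0+\mu)/2$, whose density $\bar p$ belongs to $\mathcal Q$.

For a measurable $f:\mathcal O\to[-1,1]$, let $T_fq$ be the information projection of $qe^f/Qe^f$ onto $\mathcal Q$ (Lemma 10). That lemma and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\bar P\log\frac{T_fq}{q}\ \ge\ \bar Pf-\log Qe^f\ \ge\ (\bar P-Q)f-Qf^2.\tag{2}$$

Suppose that each $q\in\mathcal Q$ is assigned a countably supported probability distribution $\nu_q$ on such test functions $f$. The assignment is arbitrary, but it does not depend on $P_0$.

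A *path from $q$* is a finite sequence of moves. If the densities visited so far are $q^{(0)}=q,q^{(1)},\dots,q^{(i)}$, the next move is one of the following.

* **Tilting.** For $f$ in the support of $\nu_{q^{(i)}}$, move to $T_fq^{(i)}$. This move has weight $\nu_{q^{(i)}}(f)/4$.
* **Averaging.** For $k\in\{0,\dots,i\}$, move to $(q^{(i)}+q^{(i-k)})/2$. This move has weight $2^{-k-3}$.

For a path $s$, let $|s|$ be its number of moves, $q_s\in\mathcal Q$ its endpoint, and $\lambda_q(s)$ the product of the weights of its moves. The empty path has weight one. There are countably many paths, and the moves available at any stage have total weight at most $1/2$. Hence

$$\sum_{|s|=i}\lambda_q(s)\le2^{-i},\qquad \sum_s\lambda_q(s)\le2.\tag{3}$$

If $t$ is a path from $q_s$, the concatenation $st$ is a path from $q$, and

$$q_{st}=(q_s)_t,\qquad\lambda_q(st)=\lambda_q(s)\lambda_{q_s}(t).\tag{4}$$

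### 2.2. *Road map.*

**Tuning constants:** Put

$$J=\lceil\log_2n\rceil,\qquad m=\lfloor n/J\rfloor,\qquad\beta=\frac{n}{10^5LJ^2}.$$

For $j=1,\dots,J$ let $\tau_j=\max(1/J,2^{j-J})$. Define $\beta_J=\beta$ and $\beta_{j-1}=(1+\tau_j)\beta_j$.

**Sample splitting:** Form $J$ disjoint blocks of size $m$ from the modified sample. Let $\bar P_{m,j}$ be the empirical distribution of block $j$.

**Initial density:** Choose any $q_0\in\mathcal Q$. It may be computed from an independent sample, on which we then condition.

**Updating:** In round $j$, with $q=q_{j-1}$, draw a path $\hat s$ from $q$ with probability proportional to

$$\lambda_q(s)\exp\{\beta_j\bar P_{m,j}\log(q_s/q)\},$$

and let $q_j$ be its endpoint.

**Estimator:** Return $\hat q=q_J$ and $\hat P=P_{\hat q}$.

Only countably many densities can be reached from $q_0$. Thus the estimator is measurable even if $q\mapsto\nu_q$ is not.

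## 3. General finite sample result.

The following theorem says that $\hat q$ passes the tests that $\hat q$ itself selects. The bound does not involve the size of the union of the supports of the $\nu_q$.

**Theorem 1:** Assume (A1). For every assignment $q\mapsto\nu_q$ as in Section 2.1 and every $P_0\in\mathcal M$,

$$E\log\sum_f\nu_{\hat q}(f)\exp\big\{\beta\big[(\bar P-\hat Q)f-\hat Qf^2\big]\big\}\le11.\tag{5}$$

In addition,

$$E\,\mathrm{KL}(\bar p\,\|\,\hat q)\le12\,\mathrm{KL}(\bar p\,\|\,q_0)+3J^2/\beta.\tag{6}$$

**Proof:** For $\theta>0$ define

$$g_\theta(q)=\log\sum_s\lambda_q(s)\exp\{\theta\bar P\log(q_s/q)\}.$$

This measures the gain in log likelihood still available from $q$. The empty path, (3), and the inequality $\bar P\log(q_s/q)\le\mathrm{KL}(\bar p\|q)$ show that

$$0\le g_\theta(q)\le\theta\,\mathrm{KL}(\bar p\,\|\,q)+\log2.\tag{7}$$

Put $G_j=g_{\beta_j}(q_j)$. Since $\sum_j\tau_j\le3$, we have $\beta\le\beta_j\le e^3\beta$. Since $m\ge n/(2J)$ and $\tau_j\ge1/J$, it follows that $m\ge2240L\beta_j/\tau_j$. Lemma 2 below, applied conditionally on the earlier rounds, gives

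$$EG_j\le\tfrac12EG_{j-1}+3+\log(1/\tau_j).\tag{8}$$

By (7), $G_0\le e^3\beta L+\log2\le n$. Using $\tau_{J-i}\ge2^{-i}$, we obtain

$$EG_J\le2^{-J}n+\sum_{i\ge0}2^{-i}(3+i\log2)\le9.$$

In the sum defining $G_J$, keep only the paths consisting of one tilting move. By (2), the logarithm in (5) is at most $G_J+\log4$. This proves (5).

For (6), the recursion (8) also gives $EG_j\le2^{-j}G_0+6+2\log J$. Summing the second conclusion of Lemma 2 over the rounds yields

$$E\,\mathrm{KL}(\bar p\|\hat q)-\mathrm{KL}(\bar p\|q_0)\le\frac1\beta\sum_{j=0}^{J-1}\Big(\frac{EG_j}4+1\Big)\le\frac{G_0+J(5+\log J)}{2\beta}.$$

Now use $G_0\le e^3\beta\,\mathrm{KL}(\bar p\|q_0)+1$ and $1+J(5+\log J)\le6J^2$. □

### 3.1. *Lemma for Theorem 1.*

**Lemma 2:** Fix $q\in\mathcal Q$, $\theta>0$ and $0<\tau\le1$, and put $G=g_{(1+\tau)\theta}(q)$. Let $\bar P_m$ be the empirical distribution of $m\ge2240L\theta/\tau$ independent observations from $\bar P$. Draw $\hat s$ from

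$$\hat\pi(s)\propto\lambda_q(s)\exp\{\theta\bar P_m\log(q_s/q)\}.$$

Then

$$Eg_\theta(q_{\hat s})\le\frac G2+3+\log\frac1\tau,\qquad\theta\,E\bar P\log\frac{q_{\hat s}}q\ge-\frac G4-1.$$

**Proof:** Write $\lambda=\lambda_q$ and

$$\ell_s=\log(q_s/q),\qquad\Delta(s)=\bar P\ell_s,\qquad V(s)=\bar P\ell_s^2.$$

Let $\pi(s)=\lambda(s)\exp\{\theta\Delta(s)-g_\theta(q)\}$ be the population version of $\hat\pi$. For a probability distribution $\rho$ on paths, write $\rho h=\sum_s\rho(s)h(s)$ and

$$H=H(\rho)=\sum_s\rho(s)\log\frac{\rho(s)}{\lambda(s)},\qquad R=R(\rho)=\mathrm{KL}(\rho\,\|\,\pi).$$

Steps 1 and 2 hold for every $\rho$ with $H$ finite. This includes $\pi$ and $\hat\pi$, because $|\ell_s|\le L$.

**Step 1: entropy and length.** By (3), $\sum_s\lambda(s)(3/2)^{|s|}\le4$. Lemma 9, with $h=0$ and with $h(s)=|s|\log(3/2)$, gives

$$H\ge-\log2,\qquad\rho|s|\le3H+6.\tag{9}$$

We have $R=H-\theta\rho\Delta+g_\theta(q)$ and $g_\theta(q)\ge0$. This gives the first of the following inequalities, and Lemma 9 gives the second:

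$$\theta\rho\Delta\ge H-R,\qquad(1+\tau)\theta\rho\Delta\le H+G.\tag{10}$$

Together they imply

$$H\le(G+2R)/\tau.\tag{11}$$

**Step 2: variance.** Let $s^*$ be the path $s$ followed by the averaging move with $k=|s|$. The map $s\mapsto s^*$ is injective. Moreover $q_{s^*}=(q_s+q)/2$, so

$$\lambda(s^*)=2^{-|s|-3}\lambda(s),\qquad\Delta(s^*)=\tfrac12\Delta(s)+\bar P\log\cosh(\ell_s/2).$$

The image $\rho^*$ of $\rho$ under this map has $H(\rho^*)=H+(\rho|s|+3)\log2>0$. Apply the second inequality of (10) to $\rho^*$. Its right-hand side is positive, so the factor $1+\tau$ may be dropped. With (9) this gives

$$\theta\rho^*\Delta\le H+G+(3H+9)\log2.$$

Subtract $\frac12\theta\rho\Delta\ge\frac12(H-R)$ and use (11):

$$\theta\sum_s\rho(s)\bar P\log\cosh(\ell_s/2)\le\big(\tfrac12+3\log2\big)H+G+\tfrac R2+9\log2\le\frac{7(G+R+1)}\tau.$$

Integrating $\tanh y\ge y/(1+y)$ gives $\log\cosh y\ge y^2/(2+2y)$ for $y\ge0$. Since $|\ell_s|\le L$ and $L\ge\log2$,

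$$\ell_s^2\le(8+4L)\log\cosh(\ell_s/2)\le16L\log\cosh(\ell_s/2).$$

Therefore

$$\theta\,\rho V\le112L\,(G+R+1)/\tau.\tag{12}$$

**Step 3: comparison of $\hat\pi$ with $\pi$.** Put $Z(s)=\theta(\bar P_m-\bar P)\ell_s$ and $\hat R=R(\hat\pi)$. Both are bounded. Since $\hat\pi\propto\pi e^Z$, Jensen's inequality gives

$$\hat R=\hat\pi Z-\log\pi e^Z\le\hat\pi Z-\pi Z,$$

and hence $E\hat R\le E\hat\pi Z$.

A random variable with $|X|\le1$ satisfies $Ee^{X-EX}\le e^{EX^2}$. Since $2\theta L/m\le1$, independence gives

$$E\exp\{2Z(s)-4\theta^2V(s)/m\}\le1\quad\text{for each }s.$$

Apply Lemma 9 with weights $\pi$ to the function in this exponent, take expectations, and use Jensen's inequality. We find

$$2E\hat R\le2E\hat\pi Z\le E\hat R+\frac{4\theta^2}mE\hat\pi V.$$

By (12) and the assumption on $m$,

$$E\hat R\le\frac{448L\theta}{m\tau}(G+E\hat R+1)\le\frac{G+E\hat R+1}5.$$

Thus

$$E\hat R\le(G+1)/4.\tag{13}$$

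By (9) and (10), $\theta\hat\pi\Delta\ge-\log2-\hat R$. With (13), this proves the second assertion of the lemma.

**Step 4: the remaining gain.** By (4),

$$\pi(s)\,e^{g_\theta(q_s)}=\sum_t\pi(st),$$

where $t$ runs over the paths from $q_s$. A path $u$ can be written as $st$ in at most $|u|+1$ ways. Sum over $s$, and apply (9) and (11) to $\rho=\pi$, for which $R=0$:

$$\sum_s\pi(s)e^{g_\theta(q_s)}\le1+\pi|s|\le7+\frac{3G}\tau\le\frac{12}\tau\Big(1+\frac G4\Big).$$

Lemma 9 with weights $\pi$ now gives

$$\sum_s\hat\pi(s)g_\theta(q_s)\le\hat R+\log(12/\tau)+G/4.$$

Take expectations and use (13) and $1/4+\log12<3$. □

## 4. Corollaries of Theorem 1.

We now build the test functions at $q$ from the estimating function, evaluated at an approximate root for $P_q$. Put

$$a_n=\log n\,\sqrt{\log(1+B)/n},$$

so that $ca_n\le\beta^{-1/2}\le Ca_n$. The next corollary is our main result, and contains (1).

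**Corollary 3:** Assume (A1) and (A2). For each $q\in\mathcal Q$ choose $\psi_q$ with $\|P_qD(\cdot\mid\psi_q)\|\le\delta+M/n$. There is a choice of the $\nu_q$ for which $\hat\psi=\psi_{\hat q}$ satisfies

$$\sup_{P_0\in\mathcal M}E\|P_0D(\cdot\mid\hat\psi)\|\le\delta+CMa_n.\tag{14}$$

Moreover, if $p_0$, $p^{\rm init}$ and $\hat p$ are the densities of $P_0$, $P_{q_0}$ and $\hat P$, then

$$E\|\hat p-p_0\|_{L^2(\mu)}^2\le CB\Big\{\|p^{\rm init}-p_0\|_{L^2(\mu)}^2+\frac{L\log^4n}n\Big\}.\tag{15}$$

**Proof:** By scaling we may take $M=1$. Let $D_q$ be $D(\cdot\mid\psi_q)$ with all but its first $k$ coordinates set to zero. By dominated convergence we can choose $k=k(q)$ so that

$$\mu\|D(\cdot\mid\psi_q)-D_q\|\le1/(Bn).$$

Let $\sigma$ be uniform on $\{-1,1\}^k$ and put $Y_\sigma=\langle\sigma,D_q\rangle$. Let $f_\sigma$ be $\beta^{-1/2}Y_\sigma$ truncated to $[-1,1]$, and let $\nu_q$ be the law of $f_\sigma$.

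Both $f_\sigma^2$ and $|f_\sigma-\beta^{-1/2}Y_\sigma|$ are at most $Y_\sigma^2/\beta$. With $v_q=(\bar P-Q)D_q$, it follows that

$$\beta\big[(\bar P-Q)f_\sigma-Qf_\sigma^2\big]\ge\sqrt\beta\,\langle\sigma,v_q\rangle-(\bar P+2Q)Y_\sigma^2.$$

The last term is even in $\sigma$, and $E_\sigma Y_\sigma^2=\|D_q\|^2\le1$. Pairing $\sigma$ with $-\sigma$ and applying Jensen's inequality gives

$$\log E_\sigma\exp\big\{\beta[(\bar P-Q)f_\sigma-Qf_\sigma^2]\big\}\ge\sqrt\beta\,E_\sigma|\langle\sigma,v_q\rangle|-3-\log2.$$

Hölder's inequality and $E_\sigma\langle\sigma,v\rangle^4\le3\|v\|^4$ give $E_\sigma|\langle\sigma,v\rangle|\ge\|v\|/\sqrt3$. Hence (5) implies $E\|v_{\hat q}\|\le26/\sqrt\beta$.

Finally, $P_0-P_q=2(\bar P-Q)$, and the densities of $P_0$ and $P_q$ differ by at most $B$. Therefore

$$\|P_0D(\cdot\mid\psi_q)\|\le\|P_qD(\cdot\mid\psi_q)\|+2\|v_q\|+\frac1n\le\delta+2\|v_q\|+\frac2n.$$

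This proves (14).

The second derivative of $x\log x$ lies between $2/(1+B)$ and $2$ on $[1/2,(1+B)/2]$. So for $q\in\mathcal Q$,

$$\frac{\|\bar p-q\|_{L^2(\mu)}^2}{1+B}\le\mathrm{KL}(\bar p\|q)\le\|\bar p-q\|_{L^2(\mu)}^2,$$

and (15) follows from (6). □

Three norms are considered in [17]. Given weights $w_b\ge0$ that sum to one, they are $\|x\|_1=\sum_bw_b|x_b|$, $\|x\|_2=(\sum_bw_bx_b^2)^{1/2}$ and $\|x\|_\infty=\sup_b|x_b|$.

**Corollary 4:** Let $\mathcal M$ satisfy (A1) and be closed in total variation. Let $\Psi$ and $\Gamma$ be a parameter of interest and a nuisance parameter on $\mathcal M$. Suppose that $D$ has countably many measurable components with $|D_b|\le M$, and that

$$PD_b(\cdot\mid\Psi(P),\Gamma(P))=0\quad\text{for all }b\text{ and all }P\in\mathcal M.$$

For the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ there is an estimator $\hat P\in\mathcal M$, satisfying (15), such that $\hat\psi=\Psi(\hat P)$ obeys

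$$E\|P_0D(\cdot\mid\hat\psi,\Gamma(P_0))\|\le CMa_n+Er_n,$$

where

$$r_n=\big\|P_0\{D(\cdot\mid\hat\psi,\Gamma(\hat P))-D(\cdot\mid\hat\psi,\Gamma(P_0))\}\big\|.$$

For $\|\cdot\|_\infty$ and $d<\infty$ components, the same holds with $a_n\sqrt{\log(2d)}$ in place of $a_n$.

**Proof:** Apply Corollary 3 to $(\sqrt{w_b}D_b)_b$, indexed by pairs $(\psi,\gamma)$, with the exact roots $(\Psi(P_q),\Gamma(P_q))$. The triangle inequality and $\|\cdot\|_1\le\|\cdot\|_2$ give the first claim.

For the supremum norm put $\eta=\sqrt{\log(2d)/\beta}$. The claim is trivial if $\eta>1$. Otherwise let $D_q=D(\cdot\mid\Psi(P_q),\Gamma(P_q))/M$, and let $\nu_q$ be uniform on the $2d$ functions $\pm\eta D_{q,b}$. Keeping the largest term in (5) gives

$$E\|(\bar P-\hat Q)D_{\hat q}\|_\infty\le\frac{11+\log(2d)+\beta\eta^2}{\beta\eta}\le18\eta.$$

Since $P_0D_q=2(\bar P-Q)D_q$, the result follows. □

### 4.1. *Asymptotic implications.*

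Suppose that $B$ and $M$ are fixed and that there is no nuisance parameter. Under the assumptions of Corollary 4, the minimax risk in either weighted norm is $O(\log n/\sqrt n)$. On such a model, an entropy trade-off of order $n^{-1/(2+\alpha)}$ with $\alpha>0$ is therefore never the minimax rate in the norm of the estimating function.

This statement concerns the residual of the equation. Recovering $\psi$ in another metric requires a condition relating that metric to the residual. By (15), the procedure does retain the $L^2$ rate of an initial density estimator, down to $\log^2n/\sqrt n$.

The result cannot be derived from uniform convergence. To see this, let $\mu$ be uniform on $\{-1,1\}^{\mathbb N}$, and let $\mathcal M$ consist of all densities at most $2$. Let $\mathbf\Psi$ be the disjoint union of the unit ball of $\ell_2$ and $\mathbb N$, with

$$D(o\mid\psi)=\big(2^{-b-1}(o_b-\psi_b)\big)_{b\ge1},\qquad D(o\mid j)=\big(I(o_j=1),0,0,\dots\big).$$

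By Bessel's inequality, every $P\in\mathcal M$ has a root in the ball. Under $P_0=\mu$, almost surely, the vector of sample means is not in $\ell_2$, while some coordinate $j$ equals $-1$ in all $n$ observations. Thus every minimizer of the empirical criterion lies in $\mathbb N$ and has risk $1/2$.

### 4.2. *Example: Stationary points of a non-convex risk.*

Let $\ell(o,\psi)\ge0$ be measurable in $o$ and differentiable in $\psi\in\mathbb R^d$, with $\|\nabla_\psi\ell\|\le M$ and $\mu\ell(\cdot,0)<\infty$. Let $\mathcal M$ consist of all densities at most $B$. For $P\in\mathcal M$ and $\eta>0$, a minimizer of $P\ell(\cdot,\psi)+\eta\|\psi\|$ satisfies $\|P\nabla_\psi\ell(\cdot,\psi)\|\le\eta$. Hence $\delta=0$ for $D=\nabla_\psi\ell$, and Corollary 3 gives

$$E\|P_0\nabla_\psi\ell(\cdot,\hat\psi)\|\le CMa_n.$$

The bound involves neither $d$ nor a smoothness constant. It does not conflict with the lower bound of [2], since our estimator has unrestricted access to the function $\ell$.

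### 4.3. *Example: Self-consistency equations for censored data.*

Let the full data $X$ have a distribution $F$ in a convex set whose densities relative to some $F^*$ are at most $B$. Let $O$ be generated from $X$ by a known censoring mechanism. The observed data model then satisfies (A1), with $\mu$ the law of $O$ under $F^*$. For any countable family of events $A_b$, the functions

$$D_b(O\mid F)=P_F(X\in A_b\mid O)-F(A_b)$$

are unbiased and bounded by one. By Corollary 3, the population self-consistency equations can be solved at rate $a_n$ in the weighted Euclidean norm. No regularity of these conditional probabilities as functions of $F$ is needed.

## 5. Lower bounds.

We now show that both parts of (A1) matter. All lower bounds apply to arbitrary randomized estimators.

### 5.1. *Example: A model that is not convex.*

This example is a standard application of Fano's inequality. Let $K\ge16$, let $\mu$ be uniform on $\{-1,1\}^K$, and put $\epsilon^2=\min\{1,\log K/(4n)\}$. Let $P_k$ have density $1+\epsilon o_k$, which is at most $2$.

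**Theorem 5:**

(i) Let $D(o\mid k)=(o_k-\epsilon)/2$ for $k=1,\dots,K$. Then $P_kD(\cdot\mid k)=0$, but every estimator satisfies
$$\max_kE_{P_k}|P_kD(\cdot\mid\hat k)|\ge\epsilon/4.$$

(ii) Let $D(o\mid\psi)=(o-\psi)/2$ for $\psi\in[-1,1]^K$. Then every estimator satisfies
$$\max_kE_{P_k}\|P_kD(\cdot\mid\hat\psi)\|_\infty\ge\epsilon/8.$$

**Proof:** We have $\mathrm{KL}(P_k\|\mu)\le\epsilon^2$. By Fano's inequality, any guess of a uniformly chosen $k$ is wrong with probability at least

$$1-\frac{n\epsilon^2+\log2}{\log K}\ge\frac12.$$

In (i), a wrong guess has risk $\epsilon/2$. In (ii), a risk below $\epsilon/4$ forces the largest coordinate of $\hat\psi$ to be the $k$th. □

Part (i), with $\mathcal M=\{P_1,\dots,P_K\}$, shows that the term $\sqrt{\log K/n}$ is needed without convexity. With $\mathcal M$ the convex hull of these distributions, it shows that $\delta$ in (14) cannot be replaced by the approximation error at $P_0$ alone. Part (ii) shows that the factor $\sqrt{\log(2d)}$ in Corollary 4 is needed.

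### 5.2. *Example: A convex model with a large density bound.*

An example for the unrestricted model must have a root under every distribution. We obtain one from the fact that a directed path with a known start has an end, the principle underlying the class PPAD of [16]. The observations will show random parts of the path.

**Theorem 6:** For all integers $N\ge8$ and $n\ge2$, there are a set $\mathcal O$ with $|\mathcal O|\le(N+1)^{N+1}$ and a real valued estimating function with $|D|\le1$ such that the following hold.

(i) Under every distribution on $\mathcal O$, the population equation has an exact root.

(ii) For $0<\epsilon\le1$, the class $\{D(\cdot\mid\psi)\}$ has an $\epsilon$-net in supremum norm with at most $CN^2/\epsilon$ elements.

(iii) Every estimator satisfies
$$\sup_PE_P|PD(\cdot\mid\hat\psi)|\ge\frac1{160}\min\Big\{1,\frac{\log_2(N/4)}{2n}\Big\}.$$

**Proof:** Put $r=\log_2(N/4)$, $\eta=\min\{1,r/(2n)\}$ and $t=\eta/10$.

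**Step 1: construction.** An edge is a pair $(u,v)$ with tail $u\in\{0,\dots,N\}$ and head $v\in\{1,\dots,N\}$. Let $\mathcal O$ consist of the sets of edges in which no two edges share a tail or a head. Each tail has at most $N+1$ options, which gives the bound on $|\mathcal O|$.

Let $\mathcal F$ consist of the indicators of the following events, for all $u$ and $v$:

* the edge $(u,v)$ is present;
* some edge $(u,v')$ with $v'\le v$ is present;
* some edge with head $v$ is present.

Write $I_v$ for the indicator of an edge with head $v$, and $U_v$ for the indicator of an edge with tail $v$. Both belong to $\mathcal F$. For the vertex $0$, define $I_0$ to be the constant $5t$.

Put $S=[0,t]\cup[4t,6t]$. There are two kinds of parameter values:

$$D(\cdot\mid f,\theta)=(f-\theta)/2,\qquad f\in\mathcal F,\ \ \theta\in[0,1]\setminus S,$$

$$D(\cdot\mid v,\theta)=(I_v-U_v-\theta)/2,\qquad0\le v\le N,\ \ \theta\in[3t,1].$$

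Then $|D|\le1$, and discretizing $\theta$ proves (ii).

**Step 2: existence of a root.** Let $P$ be any distribution on $\mathcal O$. If $Pf\notin S$ for some $f\in\mathcal F$, there is a root of the first kind.

Otherwise call an edge heavy if its probability is at least $4t$. Two heavy edges cannot have the same head $v$, since then $PI_v\ge8t$. Start at $0$ and follow heavy edges for as long as possible. No edge enters $0$ and at most one heavy edge enters any other vertex, so the walk never revisits a vertex. It stops at a vertex $v$ with $PI_v\ge4t$, all of whose outgoing edges have probability at most $t$.

The partial sums of these probabilities, in the order of the heads, belong to $S$ and increase by at most $t$ at each step. They cannot cross the gap $(t,4t)$, so $PU_v\le t$. Thus $\theta=P(I_v-U_v)\in[3t,1]$ gives a root of the second kind. This proves (i).

**Step 3: hard distributions.** Choose uniformly a directed path that starts at $0$ and visits each of $1,\dots,N$ once. Given the path, define $P$ as follows. With probability $1-\eta$ the observation is empty. With probability $\eta$ it is *active*, and contains each edge of the path independently with probability $1/2$.

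Every $f\in\mathcal F$ has mean $0$ or $5t$. Also $P(I_v-U_v)=0$ unless $v$ is the end of the path. Hence $|PD(\cdot\mid\psi)|\ge t/2$ unless $\psi$ is of the second kind and names the end.

**Step 4: the end cannot be found.** Reveal to the estimator which observations are active, and let $A$ be their number. By Markov's inequality, $A\le r$ with probability at least $1/2$.

Given $A$, the number $W$ of edges of the path that appear in no observation is binomial with parameters $N$ and $2^{-A}$. If $A\le r$, its mean is at least $4$, and Chebyshev's inequality gives $\Pr(W\ge2\mid A)\ge1/2$.

The observed edges split the vertices into $W+1$ directed segments, some of which may be single vertices. All paths containing the observed edges have the same conditional likelihood $2^{-NA}$. Given the data, the $W$ segments not containing $0$ are therefore in uniformly random order. When $W\ge2$, any estimator misses the end with conditional probability at least $1/2$.

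The average risk is thus at least $\frac12\cdot\frac12\cdot\frac12\cdot\frac t2=\eta/160$. □

Taking $N=4^{n+1}$ gives risk at least $1/160$ with entropy of order $n$. So on the unrestricted model, a worst-case guarantee based on entropy alone requires entropy $o(n)$, even when a root always exists.

### 5.3. *Real valued estimating functions.*

With $\mu$ uniform, the model of Theorem 6 satisfies (A1) with $\log\log B$ of order $\log N$. For real valued equations, this doubly logarithmic threshold is exact. The upper bound combines multiplicative weights [13] with the rule of stopping between two thresholds from [5].

**Theorem 7:** Assume (A1) and (A2), with $D$ real valued. There is an estimator with

$$\sup_{P_0\in\mathcal M}E|P_0D(\cdot\mid\hat\psi)|\le\delta+CM\sqrt{\frac{\log\{n(1+L)\}}n}.$$

**Proof:** Take $M=1$, and choose $\psi_q$ as in Corollary 3. Put

$$f_q=D(\cdot\mid\psi_q),\qquad z(q)=(\bar P-Q)f_q,\qquad\hat z(q)=(\bar P_n-Q)f_q,$$

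where $\bar P_n$ is the empirical distribution of the modified sample. Let $\epsilon^2=4\log\{n(1+L)\}/n$. We may assume $\epsilon\le1$. Put $k=\lceil2L/\epsilon^2\rceil$, so that $k\le n(1+L)$.

Define a non-random sequence, starting at $q_0$, by

$$q_{i+1}=T_{h_i}q_i,\qquad h_i=\epsilon\,\mathrm{sign}(z(q_i))\,f_{q_i}.$$

If $|z(q_i)|>\epsilon$, then the first inequality in (2) and Hoeffding's lemma show that this step lowers $\mathrm{KL}(\bar p\|q_i)$ by more than $\epsilon^2/2$. Since $\mathrm{KL}(\bar p\|q_0)\le L$, some $i<k$ has $|z(q_i)|\le\epsilon$.

The estimator runs the same recursion with $\hat z$ in place of $z$. It stops as soon as $|\hat z|\le2\epsilon$, or after $k$ steps, and returns $\psi_q$ for the current $q$. By Hoeffding's inequality, with probability at least $1-2ke^{-n\epsilon^2/2}\ge1-2/n$,

$$|\hat z(q_i)-z(q_i)|\le\epsilon\quad\text{for all }i<k.$$

On this event the estimator uses the correct sign at every step. It therefore follows the non-random sequence and stops at a density with $|z(q)|\le3\epsilon$. The result follows from $|P_0f_q|\le\delta+1/n+2|z(q)|$ on this event and $|P_0f_q|\le1$ off it. □

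This argument uses that a scalar residual away from zero determines its own sign. A vector residual can have several nearly equal components, so the sequence of updates depends on the sampling error. That is why Lemma 2 is needed in general.

Let $\mathcal R_n(B)$ be the supremum of the minimax risk over all problems satisfying (A1) and (A2) with $M=1$ and $\delta=0$. Let $\mathcal R_n^1(B)$ be the same supremum over real valued estimating functions.

**Corollary 8:** For $n\ge2$ and $B\ge2$, with $L=\log(1+B)$,

$$c\Big\{\frac1{\sqrt n}+\min\Big(1,\frac{\log L}n\Big)\Big\}\le\mathcal R_n^1(B)\le\mathcal R_n(B)\le C\log n\,\sqrt{\frac Ln}.$$

For any sequence $B_n\ge2$, we have $\mathcal R_n^1(B_n)\to0$ if and only if $\log\log(1+B_n)=o(n)$.

**Proof:** The upper bound is Corollary 3. Estimation of a Bernoulli mean, with $D(o\mid\psi)=o-\psi$ and $\mu$ uniform on $\{0,1\}$, gives the classical lower bound $c/\sqrt n$. This also covers the second term when $B<9^9$.

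For larger $B$, apply Theorem 6 with the largest $N$ such that $(N+1)^{N+1}\le B$. Then $N\ge8$ and $\log L\le C\log_2(N/4)$. The last assertion follows from the lower bound and Theorem 7. □

## 6. Summary

On a convex model with densities bounded by a fixed constant, every bounded estimating equation with values in a separable Hilbert space and a root throughout the model can be solved at the rate $\log n/\sqrt n$. The entropy of the parameter space does not affect this bound. Without convexity, the entropy term of the epsilon-net method can be necessary. Without a density bound, entropy of order $n$ can prevent consistency even though every distribution has a root.

Three questions remain open. For fixed $B$, our bounds differ by a factor $\log n$, or $\sqrt{\log n}$ for real valued equations, and we do not know whether any unbounded factor is needed. For vector valued equations we have not determined the dependence on $B$: the upper bound involves $\log B$ and the lower bound $\log\log B$. Finally, the estimator sums over all paths of updates, and we do not know whether a computationally efficient procedure attains the same rate.

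## Appendix.

### Standard lemmas

**Lemma 9:** Let $\lambda$ be positive weights with finite sum on a countable set. Let $\rho$ be a probability distribution for which $\sum_s\rho(s)\log\{\rho(s)/\lambda(s)\}$ is finite, and let $h$ be bounded below. Then

$$\sum_s\rho(s)h(s)\le\sum_s\rho(s)\log\frac{\rho(s)}{\lambda(s)}+\log\sum_s\lambda(s)e^{h(s)}.$$

**Proof:** Apply Jensen's inequality to $\log(\lambda e^h/\rho)$ under $\rho$. □

**Lemma 10 (Csiszár [8], Theorems 2.1 and 2.2):** Let $\mathcal Q$ be a convex set of probability densities, closed in $L^1(\mu)$. Let $r$ be a probability density with $\mathrm{KL}(q\|r)<\infty$ for some $q\in\mathcal Q$. Then $q\mapsto\mathrm{KL}(q\|r)$ has a unique minimizer $r^*$ in $\mathcal Q$, called the information projection of $r$, and

$$\mathrm{KL}(q\|r)\ge\mathrm{KL}(q\|r^*)+\mathrm{KL}(r^*\|r)\quad\text{for all }q\in\mathcal Q.$$
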